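# Sharp bounds on the number of switchings for delayed state-linear optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Feldbaum's theorem, an optimal control of a controllable $n$-dimensional linear system with real eigenvalues has at most $n$ bang arcs. We ask what replaces this bound for time-invariant systems, $n\ge2$, with a state delay $r$, a control delay $s$, a bounded scalar control and a linear terminal cost. Assuming that the non-delayed matrix has real eigenvalues, we compute the worst-case number of arcs exactly for $s\le r$. For every fixed $r$ and $s$, it grows with the horizon $T$ like $(n-1)T^2/r^2$, or half of this when $s/r$ is an integer. Quadratic growth occurs even among systems with arbitrarily small matrices. In contrast, for a fixed system without control delay, whose zero-delay limit has real eigenvalues and which satisfies generic rank conditions, there are at most $n(n+1)/2$ arcs for all small $r$. This bound is also sharp.

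## 1. Introduction

Many controlled processes react with one time lag to their own state and with another to the control. Optimality conditions for such processes are well developed (see, e.g., [3, 10, 13, 14]). When the problem is linear in a bounded control, these conditions lead to bang–bang controls, but they do not tell us how many switching times have to be computed.

For non-delayed linear systems with real eigenvalues, the answer is Feldbaum's theorem on $n$ intervals [9, 18]. In [19], Qin, Wang and Yu bound the number of switchings on intervals of suitably restricted length. In [6, 7], Dalin, Ovseevich and Margaliot study how this number grows with the horizon when there are complex eigenvalues. None of these works involves delays.

For delayed linear systems, Chyung and Lee derive necessary and sufficient optimality conditions in [3]. In [1], Banks and Jacobs obtain bang–bang results with finitely many switchings under analyticity assumptions. In [2], Banks, Jacobs and Latina study time-optimal synthesis with a lag only in the control, so that the adjoint equation is still an ordinary one. Mallet-Paret and Sell count sign changes for equations with a state delay [15], but they need a cyclic feedback structure, which we do not assume.

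Our starting point is the paper [13] of Lemos-Paião, Silva and Torres on state-linear problems with commensurable delays $r$ and $s$. Following Guinn [11] and Göllmann, Kern and Maurer [10], they cut the horizon into $L$ subintervals, whose length divides both delays, and obtain a non-delayed system of dimension $nL$. The matrix of this system is block triangular. For constant coefficients, all its diagonal blocks equal the non-delayed matrix $A$, so the transformation preserves Feldbaum's hypothesis of real eigenvalues. This gives at most $nL$ arcs on each subinterval and $nL^2$ in total. The estimate is quadratic in the horizon, and it blows up as $r/s$ approaches an irrational number. Does either feature belong to the delayed problem, or are both produced by the transformation?

We show that the quadratic growth is real, while the dependence on commensurability is not. We find the exact worst case for $s\le r$, and its leading term for $s>r$. We then show that small coefficients do not remove the quadratic growth. Small delays do remove it for a fixed system, under rank conditions and with real eigenvalues in the zero-delay limit. However, the bound does not return to $n$: with a state delay alone, it becomes $n(n+1)/2$. We know of no earlier sharp bounds of this kind for $n$-dimensional systems with a state delay.

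Our tools are classical. The first upper bound adapts the Budan–Fourier count for splines [4, 16], and the small-delay bound uses Pólya's factorization [5, 17]. The examples use the familiar fact that positive real zeros of a transfer function force sign changes of its impulse response. One of them also uses the $n$ dominant modes of a system with a small delayed term [8].

Section 2 recalls the non-delayed result. Section 3 states the delayed problem and describes its switching function. The three theorems are proved in Section 4, an extremal example is given in Section 5, and Section 6 concludes.

## 2. Non-delayed linear optimal control problem

Let $A$ be a real $n\times n$ matrix, $B$ a column vector and $c$ a row vector. Problem $(P)$ is to minimize $-c\,x(b)$ subject to
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(a)=x_a,\qquad u(t)\in[-1,1].$$

**Definition 2.1.** A control is *bang–bang* if it is piecewise constant with values $\pm1$. Its *arcs* are its maximal intervals of constancy.

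**Theorem 2.2** (Feldbaum; see [9, 18]). *If all eigenvalues of $A$ are real, $(A,B)$ is controllable and $c\ne0$, then the optimal control of $(P)$ is unique and bang–bang, with at most $n$ arcs.*

**Notation.** We write $T=b-a$, $q(z)=\det(zI-A)$ and $R(z)=(zI-A)^{-1}$. The symbol $\partial$ denotes differentiation in time. Throughout, $n\ge2$.

## 3. Delayed linear optimal control problem

Let $r>0$ and $0\le s<T$. Problem $(P_D)$ is to minimize $-c\,x(b)$ over measurable controls $u:[a,b]\to[-1,1]$, subject to
$$\dot x(t)=Ax(t)+A_Dx(t-r)+Bu(t)+B_Du(t-s),\tag{1}$$
with given initial functions for $x$ on $[a-r,a]$ and for $u$ on $[a-s,a)$. Writing $c\,x(b)-c\,x(a)$ as an integral by means of (1), we see that this is a problem of the class studied in [13]. When $B_D=0$ we take $s=0$.

Let $X$ be the fundamental matrix: $X(\tau)=0$ for $\tau<0$, $X(0)=I$, and $\dot X(\tau)=AX(\tau)+A_DX(\tau-r)$ for almost every $\tau>0$. Variation of constants [12] gives
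$$c\,x(b)=\text{const}+\int_0^T\sigma(\tau)\,u(b-\tau)\,d\tau,\qquad \sigma(\tau)=cX(\tau)B+cX(\tau-s)B_D .\tag{2}$$
Hence $u$ is optimal if and only if $u(b-\tau)=\operatorname{sign}\sigma(\tau)$ almost everywhere on $\{\sigma\neq0\}$. This is the form taken here by the maximality condition of [13].

**Lemma 3.1.** *For $k\ge0$ and $\theta\in\mathbb R$, let*
$$Y_k(\theta)=\frac1{2\pi i}\oint e^{z\theta}R(z)\big(A_DR(z)\big)^k\,dz,$$
*where the contour encloses the spectrum of $A$. Then $q(\partial)^{k+1}Y_k=0$, and $Y_k^{(j)}(0)=0$ for $j<k$. Moreover,*
$$\sigma(\tau)=\sum_{kr\le\tau}cY_k(\tau-kr)B+\sum_{s+kr\le\tau}cY_k(\tau-s-kr)B_D .\tag{3}$$

*Proof.* The first claim holds because $qR$ is a polynomial. The second holds because $z^jR(A_DR)^k=O(|z|^{-2})$ for $j<k$. Finally, $Y_0(\theta)=e^{\theta A}$, and $zR=I+AR$ gives $\dot Y_k=AY_k+A_DY_{k-1}$ for $k\ge1$. Thus $X(\tau)=\sum_{kr\le\tau}Y_k(\tau-kr)$. ∎

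Put
$$N=\lceil T/r\rceil,\qquad M=\lceil (T-s)/r\rceil .$$

**Definition 3.2.** The points $kr$, $0\le k<N$, and $s+kr$, $0\le k<M$, are *knots of order $k$*. A point that occurs in both lists receives the smaller order. The knots divide $(0,T)$ into open intervals, called *pieces*.

An *alternating sequence* for a function $f$ is an increasing sequence of points, none of them a knot, at which $f$ takes nonzero values of alternating signs. We denote by $\nu(f;J)$ the supremum of the lengths of such sequences in an interval $J$, and we write $\nu=\nu(\sigma;(0,T))$.

By Lemma 3.1, $\sigma$ agrees with an entire function on each piece, and $\sigma^{(j)}$ is continuous at every knot of order greater than $j$. The least number of arcs of an optimal bang–bang control is $\max\{\nu,1\}$. We call the problem *normal* if $\sigma$ does not vanish identically on any piece. In that case the optimal control is unique and has exactly $\nu$ arcs.

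**Remark 1.** Suppose that the problem is normal and the initial functions are zero. For $T'<T$, every control gives $c\,x(a+T')\le\int_0^{T'}|\sigma|<\int_0^T|\sigma|$. So the optimal control is also the unique time-optimal control to its endpoint. All our examples are normal, and therefore also apply to time-optimal control.

## 4. Main results

### 4.1. Arbitrary delays

For given $n,r,s,T$, let $\nu_{\max}$ be the supremum of $\nu$ over all $A,A_D,B,B_D,c$ such that $A$ has only real eigenvalues. Let $\chi=1$ if $n$ is even and $\chi=0$ if $n$ is odd. Define
$$d_k=(n-1)(k+1)+1,\qquad F(N)=\sum_{k=0}^{N-1}d_k=(n-1)\frac{N(N+1)}2+N,$$
$$\Phi(N)=F(N)-\chi\left\lfloor\frac{N-1}2\right\rfloor .$$

**Theorem 4.1.** *For $s\le r$,*
$$\nu_{\max}=\begin{cases}\Phi(N),&s=0,\\ \Phi(N)+F(M)-\chi\lfloor M/2\rfloor,&0<s<r,\\ \Phi(N)+N-1,&s=r,\end{cases}$$
*and the maximum is attained by a normal problem with $A$ nilpotent. For $s>r$,*
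$$F(N)+F(M)-N-M<\nu_{\max}\le F(N)+F(M)+M\qquad\text{if } s/r\notin\mathbb Z,$$
$$\Phi(N)\le\nu_{\max}\le F(N)+(s/r)(N-1)\qquad\text{if } s/r\in\mathbb Z .$$

For $N=1$ and $s=0$ we recover Feldbaum's number $n$. For fixed delays and $T\to\infty$, we get $\nu_{\max}=(n-1)T^2/r^2+O(T)$, with the leading term halved when $s/r$ is an integer.

The lower bounds use the following form of Rodrigues' formula for Laguerre polynomials.

**Lemma 4.2.** *For integers $k,p\ge0$ and $\lambda>0$, let*
$$G_{k,p}(\theta)=\operatorname*{Res}_{z=0}\frac{e^{z\theta}(z-\lambda)^p}{z^{k+p+1}} .$$
*Then $G_{k,p}(\theta)=\theta^k/k!+O(\theta^{k+1})$ at $0$, and $G_{k,p}$ has exactly $p$ positive zeros. They are simple and proportional to $1/\lambda$.*

*Proof.* We have
$$(k+p)!\,G_{k,p}(\theta)=(\partial-\lambda)^p\theta^{k+p}=e^{\lambda\theta}\partial^p\big(e^{-\lambda\theta}\theta^{k+p}\big).$$
This is $\theta^k$ times a polynomial of degree $p$ in $\lambda\theta$, with the stated lowest term. The derivatives of $e^{-\lambda\theta}\theta^{k+p}$ of order less than $p$ vanish at $0$ and at $+\infty$. Rolle's theorem therefore gives $p$ distinct positive zeros. ∎

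We call an alternating sequence contained in one piece a *block*. To append a block to an alternating sequence, we drop its first point if that point repeats the previous sign. This gives the following rule.

**(J)** *Appending a block of length $d$ increases the length by $d$ or $d-1$. The increase is odd exactly when the last sign of the sequence is reversed.*

*Proof of Theorem 4.1.* If $s=0$, we replace $(B,B_D)$ by $(B+B_D,0)$. Steps 1–3 prove the upper bounds, and Step 4 proves the lower bounds.

**1. Reduction to generic data.** A finite alternating sequence survives small changes of the data. A matrix with real spectrum can be triangularized over $\mathbb R$. So we may assume that $A$ has distinct eigenvalues $\lambda_0<\dots<\lambda_{n-1}=\mu$.

Let $\xi$ and $\omega$ be right and left eigenvectors for $\mu$, with $\omega\xi=1$. After a further perturbation, the numbers
$$\rho=\omega A_D\xi,\qquad c\xi,\qquad \omega B,\qquad \omega B+e^{-\mu s}\omega B_D$$
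are all nonzero. Extend $(\lambda_i)$ with period $n$, and define on each piece
$$f_0=\sigma,\qquad f_{i+1}=(\partial-\lambda_i)f_i .$$

On a piece contained in $(kr,(k+1)r)$, put $\ell=n(k+1)$. The operator that produces $f_{\ell-1}$ has symbol $q(z)^{k+1}/(z-\mu)$. It annihilates $Y_j$ for $j<k$. Since $qR$ takes the value $q'(\mu)\xi\omega$ at $\mu$, formula (3) gives
$$f_{\ell-1}(\tau)=q'(\mu)^{k+1}\rho^k(c\xi)\,e^{\mu(\tau-kr)}\big(\omega B+\mathbf 1_{\{\tau>s+kr\}}e^{-\mu s}\omega B_D\big).\tag{4}$$
Thus $f_{\ell-1}$ has a constant sign $h\ne0$ on the piece. In particular, each of $f_0,\dots,f_{\ell-1}$ has finitely many zeros there.

**2. Counting sign variations.** Fix $\tau\in(0,T)$. Superscripts $+$ and $-$ refer to values immediately to the right and to the left of $\tau$. Let $\varepsilon_i^\pm$ be the sign of $f_i$, for $i<\ell^\pm$. Let $v_i^\pm$ be the indicator of $\varepsilon_i^\pm\ne\varepsilon_{i+1}^\pm$, and let $\delta_i$ be the indicator of $\varepsilon_i^+\ne\varepsilon_i^-$. Set
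$$V(\tau\pm)=\sum_{i=0}^{\ell^\pm-2}v_i^\pm,\qquad \Delta(\tau)=\delta_0+V(\tau+)-V(\tau-).$$
Only finitely many $\Delta(\tau)$ are nonzero. We have $\nu=1+\sum_\tau\delta_0$, $V(0+)\le n-1$ and $V(T-)\ge0$. Hence
$$\nu\le n+\sum_{0<\tau<T}\Delta(\tau).\tag{5}$$
Since $(-1)^{V(\tau\pm)}=\varepsilon_0^\pm h^\pm$, we also have
$$(-1)^{\Delta(\tau)}=h^+h^- .\tag{6}$$

If $f_i$ is continuous at $\tau$ and $i+1<\ell^-$, then
$$\delta_i+v_i^+-v_i^-\le\delta_{i+1}.\tag{7}$$
Indeed, if $f_i(\tau)\ne0$, then $\delta_i=0$, and $v_i^+\neq v_i^-$ forces $\delta_{i+1}=1$. If $f_i(\tau)=0$, then the identity $(e^{-\lambda_i\tau}f_i)'=e^{-\lambda_i\tau}f_{i+1}$ gives $v_i^+=0$ and $v_i^-=1$.

If $\tau$ is not a knot, summing (7) gives $\Delta(\tau)\le\delta_{\ell-1}=0$. If $\tau$ is a knot of order $p$, then $p<\ell^-$, because $n\ge2$. Summing (7) over $i<p$ gives
$$\Delta(\tau)\le\delta_p+\sum_{i=p}^{\ell^+-2}v_i^+\le\ell^+-p .\tag{8}$$

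**3. The upper bounds.** Suppose first that $s\le r$. Since $n(k+1)-k=d_k$, inequality (8) yields the following bounds.

| Case | Family of knots | Bound on $\Delta$ |
|---|---|---|
| $0\le s<r$ | $kr$, $1\le k<N$ | $d_k$ |
| $0<s<r$ | $s+kr$, $0\le k<M$ | $d_k$ |
| $s=r$ | $kr$, $1\le k<N$ | $d_k+1$ |

By (4), the product $h^+h^-$ is the same at all knots of one family. By (6), all values of $\Delta$ in a family therefore have the same parity.

For odd $n$, every $d_k$ is odd. For even $n$, the parity of $d_k$ alternates with $k$. In a family of $L$ knots, imposing a common parity thus lowers the sum of the bounds by at least $\chi\lfloor L/2\rfloor$, with equality for one of the two parities. As $d_0=n$, inequality (5) gives the three stated upper bounds.

If $s=mr$ with an integer $m\ge2$, the knot $kr$ has order at least $k-m$. Then (8) gives $\Delta(kr)\le d_k+m$, as required.

Finally, let $s>r$ with $s/r\notin\mathbb Z$. Again $\Delta(kr)\le d_k$. At $s+kr$ we have $\ell^+=\ell^->n(k+1)$. By Lemma 3.1, $f_i$ is continuous there unless $k\le i<n(k+1)$. We apply (7) to all other indices $i\le\ell-2$ and use $\delta_{\ell-1}=0$. This gives
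$$\Delta(s+kr)\le\delta_k+\sum_{i=k}^{n(k+1)-1}v_i^+\le d_k+1,$$
and (5) gives the remaining upper bound.

**4. The lower bounds.** Let $e_1,\dots,e_n$ be the standard basis. Take the nilpotent matrix with $Ae_1=0$ and $Ae_{i+1}=e_i$, so that
$$R(z)e_n=z^{-n}(1,z,\dots,z^{n-1})^{\mathsf T}.\tag{9}$$
Let $B=e_n$, let $c$ be the row of coefficients of $(z-\lambda)^{n-1}$, and put
$$A_D=KBc,\qquad B_D=\beta B .$$
Then $cR(A_DR)^kB=K^k(cRB)^{k+1}$. Consequently,
$$cY_kB=K^kg_k,\qquad g_k=G_{k,\,d_k-1}.$$
Fix $\lambda$ so large that all positive zeros of $g_0,\dots,g_{N-1}$ are smaller than the length $l$ of the shortest piece. Then $g_k$ takes $d_k$ alternating signs in $(0,l)$. The first is positive and the last is $(-1)^{(n-1)(k+1)}$.

If $s=0$, take $\beta=0$. If $s/r\notin\mathbb Z$, take $|\beta|=|K|^{s/r}$. In (3), the term that starts at a knot $\tau_0$ then has a coefficient of modulus $|K|^{\tau_0/r}$. As $|K|\to\infty$, the most recent term dominates at each fixed point where it is nonzero. For large $|K|$, the piece that starts at $kr$ or $s+kr$ therefore contains a block of length $d_k$. The last signs of these blocks are, respectively,
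$$(\operatorname{sign}K)^k(-1)^{(n-1)(k+1)}\quad\text{and}\quad(\operatorname{sign}\beta)(\operatorname{sign}K)^k(-1)^{(n-1)(k+1)} .\tag{10}$$

If $s=r$, take $\beta=-\gamma K$ with $\gamma>0$. For $k\ge1$,
$$K^{-k}\sigma(kr+\theta)\longrightarrow g_k(\theta)-\gamma g_{k-1}(\theta)\qquad(|K|\to\infty).$$
For small fixed $\gamma$, this limit keeps the $d_k$ alternating signs of $g_k$. It is also negative near $\theta=0$. We obtain a block of length $d_k+1$, whose last sign is the first expression in (10).

For $s\le r$, the first block has length $n$, and the other lengths are exactly the bounds in the table. By (10), within each family the last sign is either always reversed or always preserved. The signs of $K$ and, when $0<s<r$, of $\beta$ let us choose between these alternatives independently for each family. By (J), we attain the bounds of Step 3 with the best parities.

For $s>r$ with $s/r\notin\mathbb Z$, joining the $N+M$ blocks loses at most $N+M-1$ points. For $s/r\in\mathbb Z$, the choice $B_D=0$ gives $\Phi(N)$. In these constructions every piece contains a block, so the problems are normal. ∎

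**Remark 2.** If the control takes values in a box, the upper bounds apply to each component. A running cost that is linear in $x(t)$, $x(t-r)$, $u(t)$ and $u(t-s)$, with constant coefficients, is absorbed by one more state variable. This adds the eigenvalue $0$, so the upper bounds hold with $n+1$ in place of $n$.

### 4.2. Small coefficients

The preceding examples have a large delayed gain. We now show that the quadratic term does not depend on this.

**Theorem 4.3.** *Let $T>0$, $\delta>0$, $N\ge1$ and $r=T/N$. There is a normal problem with $B_D=0$, $A$ nilpotent, $\|A\|<\delta$ and $\|A_D\|<\delta$, such that*
$$\nu\ge(n-1)\frac{N(N+1)}2-N+1 .$$

*Proof.* We choose $B$ and $c$ so that the $n$ dominant modes cancel in $\sigma$. On each piece, $\sigma$ is then governed by the first term that has *not yet* entered the sum (3).

Take $A$ as in (9). Fix $\lambda$ so large that the positive zeros of $G_{k,(n-1)k-1}$ lie in $(0,r)$ for $1\le k\le N$. Let $w$ be the row of coefficients of $p(z)=(z+\lambda)^{n-1}$, and let $A_D=\varepsilon e_nw$ with $\varepsilon>0$ small. Then
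$$\mathcal D(z):=\det(zI-A-e^{-rz}A_D)=z^n-\varepsilon p(z)e^{-rz}.$$

By Rouché's theorem, $\mathcal D$ has exactly $n$ zeros in the closed unit disc, counted with multiplicity, and they tend to $0$ with $\varepsilon$. Let $m(z)$ be the real monic polynomial with these zeros, so that $m(z)\to z^n$. Since $\mathcal D(0)<0<\mathcal D(1)$, one of the zeros, $z_0$, is real. Define two real polynomials of degree $n-1$ by
$$\alpha_1(z)=\frac{m(z)}{z-z_0},\qquad \alpha_2(z)=(z-z_0)(z+\lambda)^{n-2}.$$

By (9), we can choose $c$ with $cRe_n=\alpha_1/z^n$. The rows $w,wA,\dots,wA^{n-1}$ form a triangular matrix with diagonal entries $p(0)\ne0$. Since $R=\sum_{j<n}A^jz^{-j-1}$, we can also choose $B$ with $wRB=\alpha_2/z^n$. For $k\ge1$,
$$cR(A_DR)^kB=\varepsilon^k\,\frac{m(z)\,(z+\lambda)^{(n-1)k-1}}{z^{n(k+1)}} .\tag{11}$$

Consider $H(z)=c(zI-A-e^{-rz}A_D)^{-1}B$. For small $\varepsilon$, its Neumann series converges uniformly near the unit circle, where
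$$H(z)=\sum_{k\ge0}e^{-krz}cR(A_DR)^kB=cRB+\frac{\varepsilon e^{-rz}m(z)(z+\lambda)^{n-2}}{z^n\,\mathcal D(z)} .$$
By meromorphic continuation, the last expression shows that $H$ has no pole in the unit disc except possibly at $0$. It has none at $0$ either, because $\mathcal D(0)\ne0$. Integrating $e^{z\tau}H(z)$ over the circle, term by term, we obtain
$$\sum_{j\ge0}cY_j(\tau-jr)B=0\qquad\text{for all real }\tau .$$

Together with (3), this gives, for $0<\theta<r$ and $1\le k\le N$,
$$\sigma(kr-\theta)=-\sum_{j\ge k}cY_j(kr-\theta-jr)B .$$
By (11), the $j$th term is bounded by $(C\varepsilon)^j$, with $C$ independent of $j$ and $\varepsilon$. Therefore
$$\lim_{\varepsilon\to0}\varepsilon^{-k}\sigma(kr-\theta)=-\operatorname*{Res}_{z=0}\frac{e^{-z\theta}(z+\lambda)^{(n-1)k-1}}{z^{nk}}=\pm G_{k,(n-1)k-1}(\theta),$$
where the sign depends only on $n$ and $k$. For small $\varepsilon$, the piece $((k-1)r,kr)$ contains a block of length $(n-1)k$. The problem is thus normal, and (J) gives the lower bound.

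It remains to make $A$ small. A change of coordinates with $S=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^n)$ preserves $\sigma$ and replaces $A$ by $S^{-1}AS=\zeta A$. We first choose $\zeta>0$ with $\|\zeta A\|<\delta$, and then $\varepsilon$ so small that also $\|S^{-1}A_DS\|<\delta$. ∎

### 4.3. Small delays

By Theorem 4.3, there is no bound that is uniform over bounded sets of matrices as $r\to0$. We now fix the matrices and write $\bar A=A+A_D$.

Let $U_{jk}$ be the sum of all ordered products of $j$ factors, each equal to $A$ or $A_D$, in which $A_D$ occurs at most $k$ times. In particular, $U_{0k}=I$ for $k\ge0$, and $U_{j,-1}=0$. Let $Q_{kl}$ be the $n\times n$ matrix with columns
$$U_{jk}B+U_{jl}B_D,\qquad j=0,\dots,n-1 .$$

**Assumption 4.4** (Rank assumption). The matrices $Q_{kl}$ are invertible for $0\le k\le n-1$ and $-1\le l\le k$.

**Remark 3.** The matrix $Q_{0,-1}$ is the Kalman matrix of $(A,B)$, and $Q_{n-1,n-1}$ is that of the zero-delay system $(\bar A,B+B_D)$. If $A_D=0$ and $B_D=0$, all the $Q_{kl}$ equal the first of these. Hence Assumption 4.4 fails only on a proper algebraic subset of the data.

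**Theorem 4.5.** *Fix $T$ and $A,A_D,B,B_D$, and suppose that $\bar A$ has only real eigenvalues. There is $r_0>0$ such that the following statements hold for $0<r<r_0$, $0\le s<r_0$ and all $c\neq0$.*

1. *Under Assumption 4.4, the problem is normal and $\nu\le n(n+1)$. If moreover $s=0$, then $\nu\le n(n+1)/2$.*
2. *If $B_D=0$ and $(\bar A,B)$ is controllable, then $\nu\le n+n^2(n-1)/2$, even without Assumption 4.4.*

*Conversely, there is a system with $\bar A$ nilpotent and $B_D=0$ that satisfies Assumption 4.4 and has the following property: for every $r\le T/n$, some $c$ gives $\nu\ge n(n+1)/2$. With $B_D\neq0$ and $s=r/2$, the same is true with $\nu\ge n(n+1)-\lfloor n/2\rfloor$.*

*Proof.* Normalize $|c|=1$ and put $\varepsilon=r+s$. In Steps 1–3, all estimates are uniform in $c$, $r$, $s$ and $\tau\in(0,T)$.

**1. An ordinary differential equation for $\sigma$.** By Gronwall's inequality, $X$ is uniformly bounded and uniformly Lipschitz on $[0,T]$. We have
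$$\dot X(\tau)=\bar AX(\tau)+A_D\big(X(\tau-r)-X(\tau)\big).$$
The last term is $O(1)$ on $(0,r)$ and $O(r)$ afterwards. Hence $X(\tau)=e^{\tau\bar A}+O(r)$. For $\tau\notin r\mathbb Z$, repeated differentiation of the delay equation gives
$$X^{(j)}(\tau)=\sum_{i=0}^j(U_{ji}-U_{j,i-1})X(\tau-ir).$$

Let $Z=(\sigma,\dot\sigma,\dots,\sigma^{(n-1)})$, and let $\bar q$ be the characteristic polynomial of $\bar A$. On a piece contained in $(0,s+nr)$, every value of $X$ that occurs is either $0$ or $I+O(\varepsilon)$. Thus
$$Z=cQ_{kl}+O(\varepsilon),\qquad \bar q(\partial)\sigma=O(1),$$
for one of the pairs $(k,l)$ in Assumption 4.4. For $\tau>s+nr$ and $j\le n$, we have $\sigma^{(j)}=ce^{\tau\bar A}\bar A^j(B+B_D)+O(\varepsilon)$. By the Cayley–Hamilton theorem,
$$Z=ce^{\tau\bar A}Q_{n-1,n-1}+O(\varepsilon),\qquad \bar q(\partial)\sigma=O(\varepsilon).$$

Under Assumption 4.4, $|Z|$ is therefore bounded below by a positive constant when $\varepsilon$ is small. In particular, the problem is normal. Define
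$$(a_0,\dots,a_{n-1})=\frac{\bar q(\partial)\sigma}{|Z|^2}\,Z .$$
These functions are bounded and piecewise continuous, with $L^1$ norms $O(\varepsilon)$. On every piece, $\sigma$ solves
$$\bar q(\partial)y=\sum_{i=0}^{n-1}a_i(\tau)\,y^{(i)} .\tag{12}$$

**2. Factorization.** Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\bar A$. Choose real functions $y_1^0,\dots,y_n^0$ such that the first $i$ of them form a basis of the kernel of $(\partial-\mu_1)\cdots(\partial-\mu_i)$. The Wronskians $W(y^0_1,\dots,y^0_i)$ never vanish, and we may take them to be positive.

Let $y_i\in C^{n-1}[0,T]$ be the Carathéodory solution of (12) with the same initial data as $y_i^0$. By Gronwall's inequality, $y_i-y_i^0=O(\varepsilon)$ in $C^{n-1}$. So $W_i=W(y_1,\dots,y_i)>0$ on $[0,T]$ for small $\varepsilon$. Put $W_0=1$ and
$$\phi_i=\frac{W(y_1,\dots,y_i,\sigma)}{W_{i+1}},\qquad 0\le i\le n-1 .$$
The function $\phi_0=\sigma/y_1$ has the sign of $\sigma$. On each piece, Jacobi's identity for Wronskians [17] gives
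$$\dot\phi_i=\frac{W_iW_{i+2}}{W_{i+1}^2}\,\phi_{i+1},\qquad 0\le i\le n-2 .\tag{13}$$
Also, $\phi_{n-1}$ is constant on each piece, because $\sigma$ is there a linear combination of $y_1,\dots,y_n$.

**3. The upper bounds.** The function $\phi_i$ involves derivatives of order at most $i$. It is therefore continuous except at knots of order at most $i$. These knots divide $(0,T)$ into a family $\mathcal P_i$ of at most $2(i+1)$ intervals, and of at most $i+1$ intervals if $s=0$. Let
$$\nu_i=\sum_{J\in\mathcal P_i}\nu(\phi_i;J).$$

Since $\phi_{n-1}$ is constant on each $J\in\mathcal P_{n-1}$, we have $\nu_{n-1}\le|\mathcal P_{n-1}|$. For $i\le n-2$ and $J\in\mathcal P_i$, the mean value theorem and (13) give $\nu(\phi_i;J)\le\nu(\phi_{i+1};J)+1$. As $\mathcal P_{i+1}$ refines $\mathcal P_i$, it follows that $\nu_i\le\nu_{i+1}+|\mathcal P_i|$. Hence
$$\nu\le\nu_0\le\sum_{i=0}^{n-1}|\mathcal P_i|,$$
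which proves item 1.

For item 2, recall that $s=0$. For $\tau>(n-1)r$, the only matrix $Q_{kl}$ that occurs in Step 1 is the Kalman matrix of $(\bar A,B)$. We repeat the argument on $((n-1)r,T)$, setting $a_i=0$ before this interval. All $\phi_i$ are continuous on it, so it contributes at most $n$ to $\nu$.

On $(kr,(k+1)r)$, $0\le k\le n-2$, the function $\sigma$ solves the fixed equation $q(\partial)^{k+1}\sigma=0$. A nontrivial solution of this equation has fewer than $n(k+1)$ zeros in any sufficiently short interval [5]. These pieces contribute at most $\sum_{k=0}^{n-2}n(k+1)=n^2(n-1)/2$, which proves item 2.

**4. The lower bounds.** Consider the chain
$$\dot x_1(t)=u(t),\qquad \dot x_{i+1}(t)=x_i(t)+\kappa_ix_i(t-r),\qquad \kappa_i=(-K)^{n-i},\quad 1\le i<n,$$
with $K>0$. Take $c=(c_0,\dots,c_{n-1})$ with
$$c_j=(-1)^j\,j!\,4^{-j^2}(16^n/r)^j .$$
If $E_k$ denotes the $k$th elementary symmetric polynomial, then
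$$cY_k(\theta)B=\sum_{j=k}^{n-1}E_k(\kappa_1,\dots,\kappa_j)\,c_j\frac{\theta^j}{j!}.$$

For $j\ge k$, we have $E_k(\kappa_1,\dots,\kappa_j)/(\kappa_1\cdots\kappa_k)\to1$ as $K\to\infty$. The terms of (3) with smaller index contain lower powers of $K$. At the points $\theta_i=16^{i-n}r$, for $0\le k\le i\le n-1$, we obtain
$$\frac{\sigma(kr+\theta_i)}{\kappa_1\cdots\kappa_k}\longrightarrow4^{i^2}\sum_{j=k}^{n-1}(-1)^j4^{-(j-i)^2}.$$
The left side does not depend on $r$. The right side has sign $(-1)^i$, because $2\sum_{j\ge1}4^{-j^2}<1$.

For large $K$, the piece that starts at $kr$ thus contains a block of length $n-k$. For $k\ge1$, its last sign is that of the preceding block multiplied by $\operatorname{sign}\kappa_k=(-1)^{n-k}$. By (J), no point is lost, and
$$\nu\ge\sum_{k=0}^{n-1}(n-k)=\frac{n(n+1)}2 .$$
The matrix $\bar A$ is nilpotent. The matrices $Q_{kl}$ are diagonal, with entries $\sum_{i\le k}E_i(\kappa_1,\dots,\kappa_j)$, and these are nonzero for large $K$.

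For $s=r/2$, take instead $B_D=-K^{1/2}B$ and $\kappa_i=-(-K)^{n-i}$. The powers of $K$ still increase strictly from knot to knot, and $\theta_i<r/2$. So both $kr$ and $s+kr$ are followed by blocks of length $n-k$. By (J), nothing is lost at $kr$, and one point is lost at $s+kr$ exactly when $n-k$ is even. This gives $\nu\ge n(n+1)-\lfloor n/2\rfloor$.

Each diagonal entry of $Q_{kl}$ is now a nonzero polynomial in $K$, plus $K^{1/2}$ times a polynomial in $K$. So Assumption 4.4 again holds for large $K$. ∎

## 5. An illustrative example

We keep the horizon and delays of the example in [13], namely $[a,b]=[0,4]$, $r=2$ and $s=1$, and take $n=2$. Then $N=M=2$ and $F(2)=\Phi(2)=5$, so Theorem 4.1 gives
$$\nu_{\max}=5+5-1=9 .$$
For comparison, the non-delayed bound is $2$, and Guinn's transformation gives $32$.

Consider the problem
$$\begin{aligned}\min\quad&6x_1(4)-x_2(4)\\ \text{s.t.}\quad&\dot x_1(t)=x_2(t),\\ &\dot x_2(t)=6000\big(x_2(t-2)-6x_1(t-2)\big)+u(t)+40u(t-1),\end{aligned}$$
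with $|u|\le1$ and zero initial functions. This is the construction in the proof of Theorem 4.1, with $\lambda=6$, $K=6000$ and $\beta=40$. We have
$$g_0(\theta)=1-6\theta,\qquad g_1(\theta)=\theta-6\theta^2+6\theta^3,$$
$$\sigma(\tau)=g_0(\tau)+40g_0(\tau-1)+6000g_1(\tau-2)+240000g_1(\tau-3),$$
where terms with a negative argument are omitted. Direct evaluation gives:

| $\tau$ | 0.1 | 0.5 | 1.1 | 1.5 | 2.1 | 2.5 | 2.9 | 3.5 | 3.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\sigma(\tau)$ | 0.4 | −2 | 10.4 | −88 | 40.4 | −1834 | 2051.6 | −11080 | 227045.6 |

These nine values alternate in sign and cover all four pieces. The optimal control is therefore unique and equals $\operatorname{sign}\sigma(4-t)$. By Theorem 4.1, it has exactly nine arcs. By Remark 1, it is also time-optimal to its endpoint.

## 6. Conclusion

We extended Feldbaum's theorem to time-invariant linear problems with one state delay and one control delay. When $A$ has real eigenvalues, the worst-case number of arcs is quadratic in the horizon. For fixed delays, its leading term depends on $s$ only through whether $s/r$ is an integer, and commensurability is not needed. For a fixed system with a small state delay and no control delay, the sharp bound is $n(n+1)/2$, provided that $A+A_D$ has real eigenvalues and Assumption 4.4 holds.

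We have not determined the lower-order terms in Theorem 4.1 for $s>r$, or the best constant in item 2 of Theorem 4.5. With a small control delay, a gap of $\lfloor n/2\rfloor$ remains between the upper and lower bounds of that theorem.
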